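# A SQUARE-ROOT LAW FOR THE NUMBER OF EXTRA BANDS IN CONVEX ENSEMBLE DENSITY FUNCTIONAL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble density functional calculations keep a finite number $p$ of bands. This truncation makes the free energy minimization nonconvex even when the underlying functional is convex, as in the reduced Hartree–Fock model. We ask how many extra bands make up for finding only a local minimizer. For convex models, we prove that every second-order stationary point with $p$ bands has a lower free energy than the global minimizer with $r<p$ bands once $p-r\ge\sqrt{U/(2\kappa_BT)}$, where $U$ is the largest diagonal entry of the Hartree matrix. One extra band suffices if the smallest occupation number is at most $\kappa_BT/U$. For nonconvex models with a concave exchange-correlation energy, the comparison holds with the exchange-correlation potential frozen. If the energy is twice continuously differentiable and semialgebraic, the proximal gradient method of Ulbrich, Wen, Yang, Klöckner and Lu with a small constant step size converges to such a point from almost every start. Over general one-body and Hartree matrices, the threshold is asymptotically sharp, and meeting the same guarantee with a sufficiently small fraction of these extra bands is NP-hard.

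**Key words.** Ensemble density functional theory, reduced Hartree–Fock model, low-rank factorization, spurious local minimizers, proximal gradient method

**AMS subject classifications.** 15A18, 65K10, 68Q17, 90C26, 90C30

## 1. Introduction.

Ensemble density functional theory (EDFT) [15, 16] describes electrons at a temperature $T>0$ by minimizing a free energy over orbitals and fractional occupation numbers. The exact minimizer occupies every orbital. In a computation only $p$ orbitals, called bands, are kept, and this imposes a rank constraint on the density matrix.

Ulbrich, Wen, Yang, Klöckner and Lu [18] build the constraint into the variable. They write the density matrix as $ZZ^*$ with $Z\in\mathbb C^{n\times p}$, regard the entropy as a function of the singular values of $Z$, and minimize by a proximal gradient method. Their convergence theorem, like that of Dai, de Gironcoli, Yang and Zhou [10] for conjugate gradient methods, concerns first-order stationarity. It does not say how good the limit is. The issue arises even for the reduced Hartree–Fock (rHF) model, which is convex before truncation but can have nonglobal local minimizers after it.

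Two lines of earlier work are relevant. The first studies whether a minimizer occupies the lowest eigenvectors of its own Hamiltonian. At zero temperature, Liu, Wen, Wang, Ulbrich and Yuan [13] give a counterexample and sufficient conditions involving a large spectral gap. For prescribed occupation numbers, Manganello [14] bounds the excess of each orbital energy by its occupation times a pair interaction energy. These arguments use second variations along orbital rotations, an idea that goes back to Thouless [17]. They do not compare the free energies of local and global minimizers.

The second line studies the Burer–Monteiro factorization [8] of convex problems. Second-order points are known to be globally optimal in various settings where the convex problem has a low-rank solution [7, 19]. Closest to our question is the restricted optimality of Ha, Liu and Barber [11], which compares a second-order point of rank $p$ with the best matrix of a smaller rank $r$. It requires the ratio $p/r$ to be of the order of the squared condition number. The local search methods of Axiotis and Sviridenko [3, 4] also pay a multiplicative factor that grows with the condition number. These results give no useful bound for EDFT, because the solution has full rank and the Hessian of the entropy is unbounded near low-rank matrices.

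We show that in convex EDFT models the price of local optimization is additive. Let $\alpha=\kappa_BT$, and let $U$ be the largest diagonal entry of the Hartree matrix. Then any local minimizer with $p$ bands is better than the global minimizer with $r<p$ bands if
$$p-r\ge\sqrt{U/(2\alpha)}.$$
The right-hand side involves neither $r$, nor the number of electrons, nor the dimension, nor a spectral gap. If the least occupied band has occupation at most $\alpha/U$, one extra band is enough. This gives a precise meaning to the practice of checking that the top band is nearly empty. For Galerkin discretizations of the Coulomb interaction, $U$ can be replaced by a multiple of the largest momentum of the eigenvectors up to the top band. For concave exchange-correlation terms that destroy convexity, such as Slater exchange, we obtain the comparison only for the functional with frozen exchange-correlation potential.

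The proof uses all orbital rotations simultaneously. Since the Hartree energy sees only the diagonal of the density matrix, the square root of its Hessian satisfies a trace bound on these rotations. We weight this bound by the contributions of the orbitals to the grand potential, and it becomes a bound on a number of bands.

Section 2 describes the model and its optimality conditions. The comparison theorem is proved in Section 3. Section 4 shows that it applies to the limit of the proximal gradient method with a small constant step size, from almost every start. In Section 5 we prove, for general one-body and Hartree matrices, that the constant is asymptotically sharp and that no polynomial-time method can improve the order $\sqrt{U/\alpha}$ unless P = NP.

### 1.1. Notation and Preliminaries.

Complex matrices form a real Euclidean space with $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. The nuclear norm of a real-linear map $\mathcal T$ is $\|\mathcal T\|_*=\operatorname{tr}(\mathcal T^*\mathcal T)^{1/2}$. We write $\operatorname{diag}(X)$ for the diagonal of $X$, $\operatorname{Diag}(d)$ for the diagonal matrix with diagonal $d$, $e_l$ for the coordinate vectors and $\mathrm i$ for the imaginary unit. For a real symmetric $C\succeq0$ we put $\|\sigma\|_C^2=\sigma^\top C\sigma$. Eigenvalues $\lambda_k(H)$ are in increasing order.

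## 2. Preliminaries.

### 2.1. The EDFT Model with $p$ Bands.

Let the positive integer $N$ be the number of electron pairs, denoted $p_e$ in [18]. For $Z\in\mathbb C^{n\times p}$ with density $\rho=\operatorname{diag}(ZZ^*)$, the energy is
$$E(Z)=\operatorname{tr}(Z^*AZ)+G(\rho),\qquad G(\rho)=\tfrac12\|\rho\|_C^2+E_{xc}(\rho).$$
Let $s(t)=t\ln t+(1-t)\ln(1-t)$ with $s(0)=s(1)=0$. The function $R(F)=\operatorname{tr}s(F)$ is convex on $0\preceq F\preceq I$, and its Hessian is positive definite in the interior. For $\alpha>0$ and $N\le p\le n$, the model of [18] is
$$\mathcal M_p^*=\min_{Z\in\mathcal B_p}\mathcal M(Z),\qquad \mathcal M(Z)=E(Z)+\alpha R(Z^*Z),\tag{2.1}$$
where
$$\mathcal B_p=\{Z\in\mathbb C^{n\times p}:\ \|Z\|_F^2=N,\ \|Z\|_2\le1\}.$$
The values $\mathcal M_p^*$ are nonincreasing in $p$, and $\mathcal M_n^*$ is the untruncated free energy. The following assumption is in force throughout.

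ASSUMPTION 2.1. *The matrix $A$ is Hermitian, $C$ is real symmetric positive semidefinite, and $E_{xc}$ is concave and continuously differentiable on $\mathbb R_+^n$.*

The model is called *convex* if $G$ is convex on $[0,1]^n$. The main example is the rHF model, in which $E_{xc}=0$. Slater exchange $-c\sum_l\rho_l^{4/3}$ satisfies Assumption 2.1 but does not give a convex model. We define
$$U=\max_l C_{ll}.$$
In [18], $C$ is the pseudo-inverse of the discrete Laplacian. For finite differences on a periodic cubic grid in three dimensions, $C_{ll}$ is a Riemann sum for an integrable singularity $|\xi|^{-2}$. Hence $U$ stays bounded when the system grows at fixed grid spacing.

The Hamiltonian at $Z$ is $H=A+\operatorname{Diag}(\nabla G(\rho))$, and $\nabla E(Z)=2HZ$. For any other factor $Z'$ with density $\rho'$,
$$E(Z')-E(Z)=\operatorname{tr}\big(H(Z'Z'^*-ZZ^*)\big)+\beta(\rho',\rho),\tag{2.2}$$
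where, by the concavity of $E_{xc}$,
$$\beta(\rho',\rho):=G(\rho')-G(\rho)-\nabla G(\rho)^\top(\rho'-\rho)\le\tfrac12\|\rho'-\rho\|_C^2.\tag{2.3}$$

### 2.2. Optimality Conditions.

Let $p>N$, and let $\mathcal B_p^\circ$ consist of the $Z\in\mathcal B_p$ whose singular values all lie in $(0,1)$. This is an open subset of a sphere. We call $Z\in\mathcal B_p^\circ$ a *second-order point* if
$$\mathcal M(Z(t))\ge\mathcal M(Z)-o(t^2)\qquad(t\to0)$$
along every smooth curve in $\mathcal B_p^\circ$ with $Z(0)=Z$. If $E$ is $C^2$, this says that the Riemannian gradient vanishes and the Riemannian Hessian is positive semidefinite.

The function $\mathcal M$ is invariant under right multiplication by unitary matrices. We may therefore take $Z=XF^{1/2}$, where $X=[x_1,\dots,x_p]$ has orthonormal columns and $F=\operatorname{Diag}(f)$ holds the occupation numbers. For a chemical potential $\mu$, define
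$$\vartheta(t)=\frac1{1+e^{(t-\mu)/\alpha}},\qquad g(t)=\alpha\ln\big(1+e^{(\mu-t)/\alpha}\big).$$
Both functions are positive and decreasing, and they satisfy
$$g'=-\vartheta,\qquad g=-\alpha\ln(1-\vartheta)\ge\alpha\vartheta,\tag{2.4}$$
$$-g(t)=\min_{0\le u\le1}\{(t-\mu)u+\alpha s(u)\}.\tag{2.5}$$
The minimum in (2.5) is attained at $u=\vartheta(t)$.

LEMMA 2.2. *Every local minimizer of* (2.1) *with $p>N$ is a second-order point. At a second-order point $Z=XF^{1/2}$, there is a $\mu$ such that $Hx_i=\epsilon_ix_i$ and $f_i=\vartheta(\epsilon_i)$ for all $i$. Complete $X$ to an orthonormal eigenbasis by $V=[v_1,\dots,v_{n-p}]$, with $Hv_j=\eta_jv_j$. Then*
$$\sum_{j,i}\frac{\epsilon_i-\eta_j}{f_i}|Y_{ji}|^2\le2\,\|\operatorname{Re}\operatorname{diag}(VYX^*)\|_C^2\quad\text{for all }Y\in\mathbb C^{(n-p)\times p}.\tag{2.6}$$

*Proof.* Replace each $f_i$ by $(1-t)f_i+tN/p$ with $t>0$ small. The energy changes by $O(t)$. If some $f_i$ is $0$ or $1$, the entropy term changes by $ct\ln t+O(t)$ with $c>0$, so $\mathcal M$ decreases. Hence local minimizers lie in $\mathcal B_p^\circ$, which proves the first claim.

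At a second-order point, the multiplier rule on the sphere gives $HZ+Z(\alpha s'(F)-\mu I)=0$. Thus $x_i$ is an eigenvector with eigenvalue $\epsilon_i=\mu-\alpha s'(f_i)$, that is, $f_i=\vartheta(\epsilon_i)$.

For $\Gamma\in\mathbb C^{(n-p)\times p}$, the matrix
$$X_\Gamma=(X+V\Gamma)(I+\Gamma^*\Gamma)^{-1/2}\tag{2.7}$$
has orthonormal columns. Along $Z(t)=X_{t\Gamma}F^{1/2}$ the entropy is constant, while
$$\operatorname{tr}(Z(t)^*HZ(t))=\operatorname{tr}(Z^*HZ)+t^2\sum_{j,i}f_i(\eta_j-\epsilon_i)|\Gamma_{ji}|^2+O(t^3),$$
$$\rho(t)=\rho+2t\operatorname{Re}\operatorname{diag}(V\Gamma FX^*)+O(t^2).$$
Inserting these expansions in (2.2)–(2.3) and taking $\Gamma=YF^{-1}$ gives (2.6). □

## 3. Comparing Local and Global Minimizers.

In this section $Z$ is a second-order point with $p$ bands, and the notation is that of Lemma 2.2. We call the $x_i$ *retained* and the $v_j$ *discarded*, and put $f_{\min}=\min_if_i$. The difficulty is that discarded levels may lie below retained ones.

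### 3.1. The Square-Root Law.

We begin with a bound on the right-hand side of (2.6). Its proof is the triangle inequality argument familiar from the realignment criterion for separable quantum states [9].

LEMMA 3.1. *For $P\in\mathbb C^{n\times b}$ and $Q\in\mathbb C^{n\times a}$, the map $\mathcal T(Y)=C^{1/2}\operatorname{Re}\operatorname{diag}(PYQ^*)$ on $\mathbb C^{b\times a}$ satisfies*
$$\|\mathcal T\|_*\le\sqrt U\,\|P\|_F\|Q\|_F.\tag{3.1}$$

*Proof.* Let $P_l$ and $Q_l$ be the $l$th rows. Then $\mathcal T$ is the sum of the maps $Y\mapsto\operatorname{Re}(P_lYQ_l^*)\,C^{1/2}e_l$. Each has rank at most one and nuclear norm $\sqrt{C_{ll}}\,\|P_l\|_2\|Q_l\|_2$. Sum over $l$ and apply the Cauchy–Schwarz inequality. □

This bound limits how many levels can be in the wrong order, and by how much.

LEMMA 3.2. *Let $\mathcal I$ and $\mathcal J$ be sets of retained and discarded indices such that $\eta_j\le\epsilon_i$ for all $i\in\mathcal I$, $j\in\mathcal J$. For all weights $w_i,q_j\ge0$,*
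$$\sum_{j\in\mathcal J}\sum_{i\in\mathcal I}\Big(q_jw_i\frac{\epsilon_i-\eta_j}{f_i}\Big)^{1/2}\le\Big(\frac U2\sum_{j\in\mathcal J}q_j\sum_{i\in\mathcal I}w_i\Big)^{1/2}.\tag{3.2}$$

*Proof.* Take $P=[\sqrt{q_j}\,v_j]_{j\in\mathcal J}$ and $Q=[\sqrt{w_i}\,x_i]_{i\in\mathcal I}$ in Lemma 3.1. Apply (2.6) to the matrix with entries $\sqrt{q_jw_i}\,Y_{ji}$ on $\mathcal J\times\mathcal I$ and zeros elsewhere. This gives $\mathcal T^*\mathcal T\succeq\Sigma^2$, where $\Sigma$ multiplies $Y_{ji}$ by
$$\sigma_{ji}=\Big(q_jw_i\frac{\epsilon_i-\eta_j}{2f_i}\Big)^{1/2}.$$
The square root is operator monotone, so $\|\mathcal T\|_*\ge\operatorname{tr}\Sigma$. Each complex entry has two real dimensions, so $\operatorname{tr}\Sigma=2\sum\sigma_{ji}$. Now (3.1) yields (3.2). □

We can now prove the main result.

THEOREM 3.3. *Suppose that Assumption 2.1 holds, $N\le r<p\le n$, and $Z$ is a second-order point with $p$ bands. Assume that*
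$$p-r\ge\sqrt{\frac U{2\alpha}}\qquad\text{or}\qquad Uf_{\min}\le\alpha.\tag{3.3}$$
*Then every $Z'\in\mathcal B_r$, with density $\rho'$, satisfies*
$$\mathcal M(Z')-\mathcal M(Z)>\beta(\rho',\rho).\tag{3.4}$$
*In particular, the following statements hold.*

1. *If the model is convex, then $\mathcal M_p^*\le\mathcal M(Z)<\mathcal M_r^*$.*
2. *In general, let $\mathcal M_Z$ be $\mathcal M$ with $E_{xc}$ replaced by its affine approximation at $\rho$. Then $\mathcal M(Z)=\mathcal M_Z(Z)<\min_{\mathcal B_r}\mathcal M_Z$.*

*Proof.* 1) Put $m=p-r\ge1$ and $\theta=\max_j\vartheta(\eta_j)<1$, with $\theta=0$ if $p=n$. We claim that
$$m^2>\frac{\theta U}{2\alpha}.\tag{3.5}$$
This is immediate under the first condition in (3.3). Under the second, choose $i$ with $f_i=f_{\min}$. For each $j$, either $\eta_j>\epsilon_i$, or Lemma 3.2 for a single pair gives $\epsilon_i-\eta_j\le Uf_{\min}/2\le\alpha/2$. Hence $\theta\le\vartheta(\epsilon_i-\alpha/2)\le e^{1/2}f_{\min}$, and $\theta U/(2\alpha)\le e^{1/2}/2<1$.

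2) We next show that
$$\sum_{k=1}^rg(\lambda_k(H))<\sum_{i=1}^pg(\epsilon_i).\tag{3.6}$$
Order the columns of $[X,V]$ by increasing eigenvalue. Let $\mathcal J$ index the discarded vectors among the first $r$, and let $\mathcal I$ index the retained vectors not among the first $r$. Then $|\mathcal I|-|\mathcal J|=m$ and $\eta_j\le\epsilon_i$ on $\mathcal J\times\mathcal I$. Choose
$$w_i=g(\epsilon_i),\qquad q_j=g(\eta_j),\qquad w=\sum_{i\in\mathcal I}w_i,\qquad q=\sum_{j\in\mathcal J}q_j.$$
Inequality (3.6) says that $q<w$. Suppose instead that $q\ge w$. Since $\mathcal I$ is nonempty, $q>0$.

By (2.4) we have $0\le q_j-w_i\le\theta(\epsilon_i-\eta_j)$ and $w_i\ge\alpha f_i$. Therefore
$$\theta\,q_jw_i\frac{\epsilon_i-\eta_j}{f_i}\ge\alpha q_j(q_j-w_i)\ge\alpha(q_j-w_i)^2.$$
Take square roots, sum over $\mathcal J\times\mathcal I$, and use (3.2). We obtain
$$mq\le|\mathcal I|q-|\mathcal J|w=\sum_{j,i}(q_j-w_i)\le\sqrt{\frac{\theta U}{2\alpha}}\sqrt{qw}\le\sqrt{\frac{\theta U}{2\alpha}}\;q.$$
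This contradicts (3.5), so (3.6) holds.

3) Let $f_1'\ge\dots\ge f_r'$ be the squared singular values of $Z'$. Ky Fan's principle gives $\operatorname{tr}(Z'^*HZ')\ge\sum_k\lambda_k(H)f_k'$. By (2.5),
$$\operatorname{tr}(Z'^*HZ')+\alpha R(Z'^*Z')-\mu N\ge-\sum_{k=1}^rg(\lambda_k(H)),$$
$$\operatorname{tr}(Z^*HZ)+\alpha R(Z^*Z)-\mu N=-\sum_{i=1}^pg(\epsilon_i).$$
Subtracting and using (2.2) and (3.6) gives (3.4).

In a convex model $\beta\ge0$, which proves statement 1. In general, (3.4) is equivalent to $\mathcal M_Z(Z')-\mathcal M(Z)>\frac12\|\rho'-\rho\|_C^2$, which proves statement 2. □

REMARK 3.4. *For a convex model, statement 1 gives $0\le\mathcal M(Z)-\mathcal M_n^*<\mathcal M_r^*-\mathcal M_n^*$. The total error of a local minimizer is thus smaller than the pure truncation error with $r$ bands. The theorem does not say how large $r$ must be to make the latter small.*

### 3.2. The Coulomb Interaction in an Arbitrary Basis.

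For the Coulomb kernel, $U$ grows when the grid is refined. We now remove this dependence on the discretization.

Let $\phi_1,\dots,\phi_n\in H^1(\mathbb R^3)$ be orthonormal in $L^2$. Identify $u\in\mathbb C^n$ with $\sum_lu_l\phi_l$, so that a matrix $P$ becomes a row vector of functions $P(y)$. The Galerkin model is (2.1) with
$$\rho(y)=\|Z(y)\|_2^2,\qquad\|\sigma\|_C^2=\iint\frac{\sigma(y)\sigma(y')}{|y-y'|}\,dy\,dy',\qquad E_{xc}=-c\int\rho^{4/3},$$
where $c\ge0$. It is convex for $c=0$. The Hamiltonian $H$ is $A$ plus the Galerkin matrix of the potential $\nabla G(\rho)$.

THEOREM 3.5. *Let $Z$ be a second-order point of the Galerkin model. Let $\kappa$ be the maximum of $\|\nabla u\|_{L^2}$ over the unit eigenvectors $u$ of $H$ with eigenvalue at most $\max_i\epsilon_i$. Then Theorem 3.3 holds for $Z$ with $U=16\kappa/\pi$.*

*Proof.* Replace $\operatorname{Re}\operatorname{diag}(PYQ^*)$ by the function $\sigma_Y(y)=\operatorname{Re}\big(P(y)YQ(y)^*\big)$, which lies in $W^{1,1}(\mathbb R^3)$. The preceding proofs are unchanged, except for that of Lemma 3.1. That lemma was applied only to matrices whose columns are multiples of the eigenvectors in the statement. So it suffices to prove (3.1) when $\|\nabla P\|_{L^2}\le\kappa\|P\|_F$ and $\|\nabla Q\|_{L^2}\le\kappa\|Q\|_F$.

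Let $\mathcal H$ be $L^2\big(\mathbb R^3,4\pi|\xi|^{-2}(2\pi)^{-3}d\xi\big)$, regarded as a real Hilbert space. Define $\mathcal T(Y)=\int\sigma_Y(y)e^{-\mathrm i\xi\cdot y}dy$, so that $\|\mathcal T(Y)\|_{\mathcal H}=\|\sigma_Y\|_C$. Fix $k>0$. Integrating by parts for $|\xi|>k$ gives
$$\mathcal T(Y)=\int\sigma_Y(y)\,\psi_y\,dy+\sum_{l=1}^3\int\partial_l\sigma_Y(y)\,\psi_{y,l}\,dy,$$
where
$$\psi_y=1_{|\xi|\le k}\,e^{-\mathrm i\xi\cdot y},\qquad\psi_{y,l}=-\mathrm i\,\xi_l|\xi|^{-2}\,1_{|\xi|>k}\,e^{-\mathrm i\xi\cdot y}.$$
In polar coordinates we find $\|\psi_y\|_{\mathcal H}^2=2k/\pi$ and $\|\psi_{y,l}\|_{\mathcal H}^2=2/(3\pi k)$.

The functionals $Y\mapsto\sigma_Y(y)$ and $Y\mapsto\partial_l\sigma_Y(y)$ have norms at most $\|P(y)\|_2\|Q(y)\|_2$ and $\|\partial_lP(y)\|_2\|Q(y)\|_2+\|P(y)\|_2\|\partial_lQ(y)\|_2$, respectively. The triangle and Cauchy–Schwarz inequalities yield
$$\|\mathcal T\|_*\le\sqrt{\frac2\pi}\Big(\sqrt k+\frac{2\kappa}{\sqrt k}\Big)\|P\|_F\|Q\|_F.$$
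The choice $k=2\kappa$ gives the constant $\sqrt{16\kappa/\pi}$. □

If $H$ discretizes $-\frac12\Delta+V_{\rm eff}$ with $V_{\rm eff}\ge-V_0$, then $\kappa^2\le2(\max_i\epsilon_i+V_0)$ in any basis. For example, take $\kappa=3$ in atomic units and $T=1000$ K. Then 50 extra bands suffice for any number of electrons, and one suffices if $f_{\min}\le2\times10^{-4}$.

## 4. Convergence of the Proximal Gradient Method.

We return to the setting of Section 2.1 with $p>N$. The method of [18] with a constant step size $\tau$ is $Z^{k+1}=\Phi(Z^k)$, where $\Phi(Z)$ solves
$$\min_{Y\in\mathcal B_p}\ \tfrac12\|Y-W\|_F^2+\tau\alpha R(Y^*Y),\qquad W=Z-\tau\nabla E(Z).\tag{4.1}$$
We use two facts from [18, Lemmas 3.1, 3.4 and 3.5]. If $W=P\operatorname{Diag}(y)Q^*$ is a thin SVD, then (4.1) has a solution $P\operatorname{Diag}(z)Q^*$ with $0<z<1$. If $y$ and $z$ converge along a sequence of such problems, the limit of $z$ also lies strictly between $0$ and $1$.

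ASSUMPTION 4.1. *The function $E$ is $C^2$ and semialgebraic. The constant $L_E>0$ bounds both $\|\nabla^2E\|$ and $2\|H\|_2$ on the convex hull of $\mathcal B_p$, and*
$$0<\tau\le\tfrac14\min\{1/L_E,\ N/(\alpha p)\}.$$

The first condition holds for the rHF model. It also holds for Slater exchange, because $z\mapsto\|z\|_2^{8/3}$ is $C^2$ and semialgebraic.

LEMMA 4.2. *Under Assumption 4.1, $\Phi$ is a single-valued $C^1$ map of $\mathcal B_p^\circ$ into itself, and its differential is everywhere invertible.*

*Proof.* 1) Let $Z\in\mathcal B_p^\circ$. Then $W=(I-2\tau H)Z$ has full column rank, so $y>0$. Let $Y=P\operatorname{Diag}(z)Q^*$ be the solution above. For some multiplier $\mu$, it is a critical point of
$$\Psi(Y')=\tfrac12\|Y'-W\|_F^2+\tau\alpha R(Y'^*Y')-\tau\mu\|Y'\|_F^2.$$
This means that $W=YB$ with $B=I+2\tau(\alpha s'(Y^*Y)-\mu I)$. Hence $B=Q\operatorname{Diag}(y_i/z_i)Q^*\succ0$. From $\nabla\Psi(Y)=0$ and the convexity of $R$ we get
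$$\Psi(Y+\Delta)-\Psi(Y)\ge\tfrac12\operatorname{tr}(B\Delta^*\Delta)\quad\text{whenever }\|Y+\Delta\|_2\le1.\tag{4.2}$$
So $Y$ is the only solution of (4.1), and $S=\nabla^2\Psi(Y)$ is positive definite.

The implicit function theorem now applies to the equations $\nabla\Psi(Y)=0$ and $\|Y\|_F^2=N$. It gives a solution $(Y,\mu)$ that is locally $C^1$ in $Z$. The matrix $B$ remains positive definite, so by (4.2) this solution is $\Phi(Z)$. With $K=I-\tau\nabla^2E(Z)$, differentiation along a tangent vector $\dot Z$ gives
$$S\dot Y-2\tau\dot\mu Y=K\dot Z.\tag{4.3}$$

2) Comparing the objective values of $Y$ and $Z$ in (4.1) gives
$$\tfrac12\|Y-Z\|_F^2\le\tau L_E\sqrt N\|Y-Z\|_F+\tau\alpha p\ln2.$$
Thus $u=\|Y-Z\|_F/\sqrt N$ satisfies $2u^2\le u+\ln2$. Hence $u<1$ and $\langle Z,Y\rangle>N/2$. Since $\|K^{-1}-I\|\le1/3$, it follows that $\langle Z,K^{-1}Y\rangle>0$.

If $\dot Y=0$ in (4.3), then $\dot Z$ is a multiple of $K^{-1}Y$. Tangency means $\langle Z,\dot Z\rangle=0$, so $\dot Z=0$. □

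THEOREM 4.3. *Suppose that Assumptions 2.1 and 4.1 hold. For every $Z^0\in\mathcal B_p^\circ$ the sequence $\{Z^k\}$ converges, and for almost every $Z^0$ its limit is a second-order point. If the model is convex, $N\le r<p$ and $p-r\ge\sqrt{U/(2\alpha)}$, then for almost every $Z^0$,*
$$\mathcal M(Z^k)<\mathcal M_r^*\quad\text{for all sufficiently large }k.$$

*Proof.* Let $\varphi$ equal $\mathcal M$ on $\mathcal B_p$ and $+\infty$ elsewhere, and put $\Delta_k=Z^{k+1}-Z^k$. Optimality in (4.1) and the Lipschitz bound on $\nabla E$ give
$$\varphi(Z^{k+1})\le\varphi(Z^k)-\tfrac12(\tau^{-1}-L_E)\|\Delta_k\|_F^2.$$
By the multiplier rule, $\nabla E(Z^{k+1})-\nabla E(Z^k)-\Delta_k/\tau$ is a subgradient of $\varphi$ at $Z^{k+1}$. Its norm is at most $(L_E+\tau^{-1})\|\Delta_k\|_F$.

The function $\varphi$ is continuous on its compact domain. It is definable in the o-minimal structure $\mathbb R_{\exp}$, so it has the Kurdyka–Łojasiewicz property [6]. For such a function, every sequence with the two estimates above converges [2, Theorem 2.9]. The limit $\bar Z$ lies in $\mathcal B_p^\circ$ by the second fact quoted from [18]. It is therefore a fixed point of $\Phi$, and hence a critical point of $\mathcal M$ on the sphere.

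Let $\Pi$ be the projection onto the tangent space at $\bar Z$. On this space, $\Pi(S-K)\Pi$ is $\tau$ times the Riemannian Hessian $\operatorname{Hess}\mathcal M(\bar Z)$. Projecting (4.3) gives
$$d\Phi(\bar Z)=I-\tau(\Pi S\Pi)^{-1}\operatorname{Hess}\mathcal M(\bar Z).$$
Since $S\succ0$, a negative eigenvalue of the Hessian produces an eigenvalue of $d\Phi(\bar Z)$ greater than one.

For a $C^1$ self-map of a manifold with everywhere invertible differential, the initial points that converge to a fixed point with such an eigenvalue form a null set [12, Theorem 2]. By Lemma 4.2, $\bar Z$ is therefore a second-order point for almost every $Z^0$. The last claim follows from Theorem 3.3. □

## 5. Sharpness of the Bound.

The instances in this section have $E_{xc}=0$. The matrices $A$ and $C\succeq0$ are chosen freely and do not come from a Laplacian.

### 5.1. Local Minimizers That Waste Bands.

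For an integer $a\ge2$, put $f=a^{-1/2}$ and
$$\Lambda_a=\frac af\Big(\ln\frac1f+(a-1)\ln\frac1{1-f}\Big)=a^2+O(a^{3/2}\ln a).$$

THEOREM 5.1. *Let $m\ge1$ and $U/(2\alpha)>\Lambda_{m+1}$. There is an rHF instance with $\max_lC_{ll}=U$ that has a local minimizer $Z$ with $p$ bands and $\mathcal M(Z)>\mathcal M_{p-m}^*$. Consequently, the least number of extra bands that works for all convex instances is $(1+o(1))\sqrt{U/(2\alpha)}$ as $U/\alpha\to\infty$.*

*Proof.* 1) Set $a=m+1$, $\mu=0$ and $\epsilon=\alpha\ln((1-f)/f)$, so that $\vartheta(\epsilon)=f$. Then $\epsilon+ag(\epsilon)=\alpha f\Lambda_a/a$. By hypothesis we can choose $\eta$ with
$$\epsilon-\frac{fU}{2a}<\eta<-ag(\epsilon).\tag{5.1}$$

Take $4a$ sites $(b,h)$ with $1\le b\le a$ and $0\le h\le3$, together with $\nu$ further sites, called the reservoir. Define
$$\|\sigma\|_C^2=U\sum_{b=1}^a\big[(\sigma_{b0}-\sigma_{b2})^2+(\sigma_{b1}-\sigma_{b3})^2\big],$$
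$$x_b=\frac12\sum_h\mathrm i^he_{bh},\qquad v=\frac1{\sqrt{4a}}\sum_{b,h}e_{bh}.$$
These vectors are orthonormal. Let $A$ have eigenvalue $\epsilon$ on the $x_b$, eigenvalue $\eta$ on $v$, and eigenvalue $\epsilon_0\in[\eta-2,\eta-1]$ on the reservoir. On the remaining subspace it has a large eigenvalue $\Omega$.

Let $p=a+\nu$. The factor $Z=XF^{1/2}$ occupies each $x_b$ with $f$ and each reservoir coordinate vector with $f_0=\vartheta(\epsilon_0)$. For large $\nu$ we can choose $\epsilon_0$ so that $N=af+\nu f_0$ is an integer. We have $C\rho=0$, so $H=A$ and
$$\mathcal M(Z)=-ag(\epsilon)-\nu g(\epsilon_0).$$

2) Let $Z'$ occupy $v$ with $1$ and each reservoir vector with $f_0+(af-1)/\nu$. For large $\nu$ it belongs to $\mathcal B_{\nu+1}=\mathcal B_{p-m}$, and $C\rho'=0$. Since $f_0$ is the minimizer in (2.5), Taylor's formula gives
$$\mathcal M(Z')=\eta-\nu g(\epsilon_0)+O(1/\nu).$$
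By (5.1), $\mathcal M(Z')<\mathcal M(Z)$ for large $\nu$, whatever the value of $\Omega$. Fix such a $\nu$.

3) It remains to show that $Z$ is a local minimizer. Every nearby feasible factor has density matrix $X_\Gamma(F+\Theta)X_\Gamma^*$, where $X_\Gamma$ is given by (2.7), $\Theta$ is Hermitian and traceless, and $(\Gamma,\Theta)$ is small. The free energy is smooth in $(\Gamma,\Theta)$ and has no linear term. Its quadratic term is
$$q_0(\Theta)+\sum_{j,i}f_i(\eta_j-\epsilon_i)|\Gamma_{ji}|^2+\tfrac12\big\|\operatorname{diag}(X\Theta X^*)+2\operatorname{Re}\operatorname{diag}(V\Gamma FX^*)\big\|_C^2,$$
where $q_0$ is the positive definite contribution of the entropy.

The columns of $X$ have disjoint supports and constant modulus on them. Hence $C\operatorname{diag}(X\Theta X^*)=0$. Split $\Gamma$ into three parts:

- The entries $\gamma$ that couple $v$ to the $x_b$. Taken alone, they give the Hartree term $f^2U\|\gamma\|_2^2/(2a)$.
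- The entries $\gamma_0$ that couple $v$ to the reservoir. They do not change the density to first order.
- The rows $\Gamma'$ that belong to the eigenvalue $\Omega$.

For $0<t<1$ we have $\|\sigma+\sigma'\|_C^2\ge(1-t)\|\sigma\|_C^2-t^{-1}\|\sigma'\|_C^2$. So the quadratic term is at least
$$q_0(\Theta)+f\Big((1-t)\frac{fU}{2a}-\epsilon+\eta\Big)\|\gamma\|_2^2+f_0(\eta-\epsilon_0)\|\gamma_0\|_2^2+\Big(c_1\Omega-\frac{c_2}t\Big)\|\Gamma'\|_F^2,$$
with $c_1,c_2>0$ independent of $t$ and $\Omega>0$. By (5.1), this form is positive definite if we take $t$ small and then $\Omega$ large. Thus $Z$ is a local minimizer.

The asymptotic statement follows from $\Lambda_a\sim a^2$ and Theorem 3.3. □

REMARK 5.2. *Step 3 also works for $a=1$, any $f\in(0,1)$ and $\epsilon-fU/2<\eta<\epsilon$. Replacing $x_1$ by $v$ then lowers the free energy without changing $p$. Nonglobal local minimizers therefore exist however small $f_{\min}$ is, and the single extra band in Theorem 3.3 cannot be dropped.*

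### 5.2. Hardness below the Threshold.

One may ask whether some other method could manage with far fewer extra bands. We use the following gap result for the maximum cut problem [1, 5]. There is a $\delta>0$ for which it is NP-hard, given a graph of maximum degree three on $d$ vertices and an integer $t$, to distinguish these two cases:

- (Y) Some cut leaves at most $t$ edges uncut.
- (N) Every cut leaves at least $t+\delta d$ edges uncut.

Taking two disjoint copies of the graph and reversing the cut on one of them, we may assume that the cut in (Y) has $d/2$ vertices on each side.

THEOREM 5.3. *There is a constant $c>0$ such that the following problem is NP-hard. Given an rHF instance whose data have rational real and imaginary parts, an integer $r$ and a rational number $t$, distinguish*
$$\mathcal M_r^*\le t\qquad\text{from}\qquad\mathcal M_{r+m}^*>t+\alpha,\qquad\text{where }m=\big\lfloor c\sqrt{U/\alpha}\big\rfloor.$$

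*Proof.* Let $\mathcal E\ne\emptyset$ be the edge set, and put $N=r=d/2$ and $\alpha=1$. Use $n=2d(d-1)$ sites $(uw,h)$, where $u<w$ are vertices and $0\le h\le3$. Let $\Xi\in\mathbb C^{n\times d}$ have the rows $(e_u+\mathrm i^he_w)^\top/(2\sqrt{d-1})$. Then $\Xi^*\Xi=I$, and $\Xi\Xi^*$ has rational real and imaginary parts. Define
$$\begin{aligned}\mathcal Q(\rho)={}&\sum_{uw\in\mathcal E}\Big((d-1)\sum_h\rho_{uw,h}-1\Big)^2\\&+6(d-1)^2\sum_{u<w}\big[(\rho_{uw,0}-\rho_{uw,2})^2+(\rho_{uw,1}-\rho_{uw,3})^2\big],\end{aligned}$$
$$E(Z)=\mathcal Q(\rho)+(3+900d^6)\,\|(I-\Xi\Xi^*)Z\|_F^2.$$
Since $\sum_l\rho_l=N$, the affine part of $\mathcal Q$ can be absorbed in $A$. We obtain an rHF instance with $U=14(d-1)^2$.

For a Hermitian matrix $D$, the vector $\tilde\rho=\operatorname{diag}(\Xi D\Xi^*)$ has entries
$$\tilde\rho_{uw,h}=\frac{D_{uu}+D_{ww}+2\operatorname{Re}(\mathrm i^hD_{wu})}{4(d-1)}.$$
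Hence
$$\mathcal Q(\tilde\rho)=\sum_{uw\in\mathcal E}(D_{uu}+D_{ww}-1)^2+3\sum_{u\ne w}|D_{uw}|^2.\tag{5.2}$$

In case (Y), let $Z$ consist of the columns of $\Xi$ on one side of the cut. Its entropy vanishes, and (5.2) counts the uncut edges. So $\mathcal M_r^*\le t$.

In case (N), let $Z\in\mathcal B_{r+m}$ be arbitrary. Put $\ell=\|(I-\Xi\Xi^*)Z\|_F$ and $D=\Xi^*ZZ^*\Xi$. Then $0\preceq D\preceq I$, $\operatorname{rank}D\le N+m$ and $\operatorname{tr}D=N-\ell^2$. It follows that $\operatorname{tr}(D-D^2)\le\operatorname{rank}D-\operatorname{tr}D\le m+\ell^2$, and so
$$\sum_uD_{uu}(1-D_{uu})\le m+\ell^2+\sum_{u\ne w}|D_{uw}|^2.$$
Place each vertex $u$ on the first side independently with probability $D_{uu}$. The expected number of uncut edges is at most
$$\sum_{uw\in\mathcal E}(D_{uu}+D_{ww}-1)^2+3\sum_uD_{uu}(1-D_{uu}).$$
By (N) and (5.2), we conclude that $\mathcal Q(\tilde\rho)\ge t+\delta d-3m-3\ell^2$.

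The rows of $Z$ and $\Xi\Xi^*Z$ have norm at most one, so $\|\rho-\tilde\rho\|_2\le2\ell$. On $[0,1]^n$ the entries of $\nabla\mathcal Q$ are bounded by $20d^2$. Hence $|\mathcal Q(\rho)-\mathcal Q(\tilde\rho)|\le60d^3\ell$, and
$$E(Z)\ge t+\delta d-3m-60d^3\ell+900d^6\ell^2\ge t+\delta d-3m-1.$$
Take $c\le1/16$. Then $m\le4cd$, and Jensen's inequality gives
$$R(Z^*Z)\ge(N+m)\,s\Big(\frac m{N+m}\Big)\ge d\,s(8c).$$
Thus $\mathcal M(Z)\ge t+(\delta-12c+s(8c))d-1$. For a sufficiently small fixed rational $c$ and all large $d$, this exceeds $t+1$. □

REMARK 5.4. *For $m\ge\max\{1,\sqrt{U/(2\alpha)}\}$ and $r+m\le n$, the same two cases are separated by a concave maximization in $n+1$ variables. For an rHF instance, define*
$$d_r(\sigma,\mu)=\mu N-\tfrac12\|\sigma\|_C^2-\sum_{k=1}^rg\big(\lambda_k(A+\operatorname{Diag}(C\sigma))\big).$$
*By* (2.5) *and Ky Fan's principle, the last term, with its sign, is a minimum of affine functions of $(\sigma,\mu)$. So $d_r$ is concave. The inequality $\frac12\|\rho'\|_C^2\ge\sigma^\top C\rho'-\frac12\|\sigma\|_C^2$ gives $d_r\le\mathcal M_r^*$. At a minimizer $Z$ with $r+m$ bands,* (3.6) *says that $\mathcal M(Z)<d_r(\rho,\mu)$. Hence $\mathcal M_{r+m}^*<\sup d_r\le\mathcal M_r^*$.*

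## 6. Concluding remarks.

Band truncation can turn a convex finite-temperature model into an NP-hard problem with nonglobal local minimizers. We have shown that $\sqrt{U/(2\kappa_BT)}$ extra bands compensate for this, and that one is enough when the top band is nearly empty. The guarantee applies to the proximal gradient method with a small constant step size from almost every start.

Several points remain open. Theorem 4.3 gives no iteration count and does not cover the Barzilai–Borwein steps used in [18]. The lower bounds use general matrices, so the true order for the Coulomb interaction with a local potential may be smaller. For nonconvex exchange-correlation functionals we control only the model with frozen potential, and local minimizers created by the exchange-correlation term itself are not excluded.
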